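# On the limits of convolutional minimizers: the optimal density of a single trained filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional filter followed by max-pooling is a minimizer scheme, because it scores every k-mer and keeps the best one in each window. This correspondence has been analyzed for randomly initialized filters. Training can change the weights, however, so it is natural to ask whether some filter samples as sparsely as the best hand-designed minimizers.

We answer this question for long filters. For every fixed alphabet and window size $w$, the lowest density of any filter of length $k$ on random text is $1/w+(c_w+o(1))/k$. The constant $c_w$ is the value of a finite-dimensional Gaussian optimization problem, and sine-tapered filters attain it. For unrestricted minimizers the corresponding constant is known to be $1-1/w$. We prove that $c_2=1/2$, that $c_3=\sqrt{2/3}$, that $c_w>1-1/w$ for every $w\ge3$, and that $\Omega((\log w)^{1/4})\le c_w\le\sqrt{\pi\log w}$. A single filter is therefore optimal to second order only when $w=2$, and its excess density is larger than that of the mod-minimizer by a factor unbounded in $w$.

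## 1 Introduction

Many sequence analysis tools cope with the size of their input by discarding most of its k-mers. Minimizers [1,2] do so by keeping one k-mer from each window of $w$ consecutive k-mers, chosen according to a fixed order. The fraction of positions kept is the *density*. It is at least $1/w$, and a random order gives about $2/(w+1)$. Much work has gone into narrowing this gap, from Miniception [3] to GreedyMini, 10-minimizers and anti-lexicographic orders [4,5,6].

For fixed $w$ and long k-mers, the unrestricted problem is now understood. Marçais, DeBlasio and Kingsford [7] showed that minimizers can approach $1/w$. The mod-minimizer of Groot Koerkamp and Pibiri [8], with anchors of suitable length $\Theta(\log k)$, has density
$$\frac1w+\frac{1-1/w+o(1)}{k}.\tag{1}$$
Kille et al. [9] proved a matching lower bound for all forward sampling schemes, a class that contains the minimizers.

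Meanwhile, Yu [10] observed that a convolutional filter with max-pooling is itself a minimizer, with an order given by a linear function of the one-hot encoded k-mer. That paper analyzes Gaussian initialization, finds empirically that it lowers density in repeats, and leaves the behavior of trained filters open. Deeper networks have been trained to produce good orders [11], but we know of no density lower bound that exploits the linearity of a single filter. How good can a filter become?

Here, we answer with two technical results. Theorem 1 reduces the optimization over all filters to a Gaussian problem that depends on neither $k$ nor the alphabet. Theorem 2 estimates its value $c_w$. Together they give Main Theorem 3: the constant $1-1/w$ in (1) is replaced by $c_w$, which is strictly larger for $w\ge3$ and tends to infinity. The lower bound makes no assumption on the weights, so it applies to every training procedure. We then write down asymptotically optimal filters for $w=2$ and $w=3$.

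Several ingredients are borrowed. Summing letters along residue classes modulo $w$ goes back to [7], where a nonlinear test is applied to the sums. Sinusoidal weights appear in Mykkeltveit's decycling sets [12] and in the minimizers built from them [13]. Counting samples on periodic strings is the method of [9], and our cost function is a crossing count in the spirit of Rice [14].

## 2 Building blocks

### 2.1 Minimizers and filters

Fix $w\ge2$ and an alphabet $\Sigma$ of size $\sigma\ge2$. The text $(s_p)_{p\in\mathbb Z}$ has independent uniform letters. Logarithms are natural, and $v^\pm=\max(\pm v,0)$.

**Definition 1.** A *filter* of length $k$ is a list $a$ of functions $a_0,\dots,a_{k-1}:\Sigma\to\mathbb R$. The *score* at position $t$ is $X_t=\sum_j a_j(s_{t+j})$. Window $t$ selects the leftmost position $m_t$ maximizing $X$ on $\{t,\dots,t+w-1\}$. The *density* is $d(a)=\Pr(m_0\ne m_1)$, and $d^*(k,w)$ is its minimum over all filters of length $k$.

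Adding constants to the $a_j$ changes no selection, so we take each $a_j$ to have mean zero. Put $x_l=l/w$.

**Lemma 1.** Let $B_l$ be the event that $l$ is the leftmost maximizer of $X_1,\dots,X_{w-1}$. Then
$$d(a)-\frac1w=\sum_{l=1}^{w-1}\Big[x_l\Pr(B_l,\ X_0<X_l<X_w)+(1-x_l)\Pr(B_l,\ X_0\ge X_l\ge X_w)\Big].$$
In particular, $\Pr(m_0\not\equiv m_1 \bmod w)\le w\,d(a)-1$.

*Proof.* Stationarity gives $\mathbb E(m_1-m_0)=1$, so the left side equals $\mathbb E[1-(m_1-m_0)/w;\ m_0\neq m_1]$. On $B_l$ we have $m_0\in\{0,l\}$ and $m_1\in\{l,w\}$. Only the pairs $(l,w)$ and $(0,l)$ contribute, and these are the two displayed events. Each has weight at least $1/w$. ∎

### 2.2 Linear forms

A *form* is a finite sum $y=\sum_p y_p(s_p)$ in which each $y_p$ has mean zero. We use the $L^2$ inner product, so $\|y\|^2=\sum_p\|y_p\|^2$, and we put $\|y\|_*=\max_p\|y_p\|$. Let $S$ be the shift, with $SX_t=X_{t+1}$, and define
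$$U=S^w,\qquad \nabla=U-I,\qquad \Pi_N=\frac1N\sum_{n=0}^{N-1}U^n .$$
Telescoping $\|y_p\|^2$ along a residue class gives
$$\|y\|_*^2\le2\|y\|\,\|\nabla y\|.\tag{2}$$

We will consider sequences of forms indexed by $k$, and we suppress the index. Since $\mathbb Ey^4\le(3+\sigma)\|y\|^4$, convergence in law of forms of bounded norm implies convergence of their first and second moments. We recall three standard facts. For the last one, see also [15].

**Lemma 2.**

(a) Let $y,z$ be vectors of forms of bounded norm with $(y,z)\to(Y,Z)$ in law. Suppose $\|\cdot\|_*\to0$ for each component of $y$. Then $Y$ is Gaussian, and $Z$ is a linear function of $Y$ plus a centered vector independent of $Y$.

(b) Take finitely many sequences of forms of bounded norm. Along a subsequence there are $N\to\infty$, with $N\le\sqrt k$, such that $\langle\Pi_Ny,\ y'-\Pi_Ny'\rangle\to0$ for any two of them. Also $\|\nabla\Pi_Ny\|\to0$.

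(c) If a complex-valued form $f$ is supported on $nw$ consecutive positions, then $\|Uf-\zeta f\|\ge\sin\frac{\pi}{n+1}\,\|f\|$ for every $\zeta\in\mathbb C$.

*Proof.* (a) Subtracting a linear function of $y$, assume that $Y$ and $Z$ are uncorrelated. Let $\epsilon\to0$ be a positive bound on the coefficient norms of $y$. Let $J$ be the set of $O(1/\epsilon)$ positions at which $z$ has a coefficient of norm above $\sqrt\epsilon$. The part of $y$ on $J$ has squared norm $O(\epsilon)$. By Lindeberg's theorem, the parts of $y$ and $z$ off $J$ are asymptotically jointly Gaussian and uncorrelated. Both are independent of the part of $z$ on $J$.

(b) Pass to a subsequence on which every $\langle U^ny,y'\rangle$ converges. By Herglotz's theorem, the limits are the Fourier coefficients of a complex measure on the circle. The quantities $\langle\Pi_Ny,y'\rangle$ and $\langle\Pi_Ny,\Pi_Ny'\rangle$ are single and double Cesàro means. If $N$ grows slowly enough, both tend to the atom of this measure at frequency zero. Finally, $\nabla\Pi_N=(U^N-I)/N$.

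(c) The path on $n$ vertices has largest eigenvalue $2\cos\frac\pi{n+1}$. Hence $|\langle Uf,f\rangle|\le\sum_p\|f_p\|\|f_{p+w}\|\le\cos\frac\pi{n+1}\|f\|^2$, while $\|Uf\|=\|f\|$. ∎

### 2.3 Gaussian models

We will show that the scores of a good filter look like a $w$-periodic Gaussian sequence that changes slowly along the text. The following definition records that sequence and its velocity.

**Definition 2.** A *model* consists of:

- a centered stationary Gaussian vector $G=(G_t)_{t\in\mathbb Z_w}$ with unit variances and $\Delta_l:=\|G_0-G_l\|>0$ for $l\neq0$;
- real numbers $(\beta_j)_{j\in\mathbb Z_w}$ with $\beta_{-j}=-\beta_j$.

With $G'$ an independent copy of $G$, the *drift* and the *velocity* are
$$L_t=\sum_j\beta_jG_{t+j},\qquad V_t=L_t+\pi G'_t .$$
For $1\le l<w$ and a random variable $F$, put
$$\lambda_l[F]=\frac{w}{\sqrt{2\pi}\,\Delta_l}\ \mathbb E\big[F\,\mathbf 1\{G_0>G_m\text{ for all }m\ne0,l\}\ \big|\ G_0=G_l\big].$$
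The *cost* of the model, and the constant $c_w$, are
$$K(G,\beta)=\sum_{l=1}^{w-1}\lambda_l\big[x_lV_0^++(1-x_l)V_0^-\big],\qquad c_w=\inf_{G,\beta}K(G,\beta).$$

As vectors in $L^2$, the $G_t$ are distinct points on a sphere, so no three are collinear. Thus $G_0-G_m$ remains nondegenerate given $G_0=G_l$, for $m\ne0,l$. Moreover, $\lambda_l[1]>0$ whenever $G_0$ and $G_l$ span an edge of the convex hull of these points.

The cone $\mathcal C=\{G_0>G_l\text{ for all }l\ne0\}$ has probability $1/w$, and its $l$-th face has Gaussian area $\Delta_l\lambda_l[1]/w$. Gaussian integration by parts, with $\operatorname{Cov}(G_0,G_0-G_l)=\Delta_l^2/2$, gives
$$\frac12\sum_l\Delta_l^2\lambda_l[1]=w\,\mathbb E[G_0;\mathcal C]=\mathbb E\max_tG_t\le\sqrt{2\log w}.\tag{3}$$

## 3 Proofs

For a good filter, the events in Lemma 1 have probability $O(1/k)$, which the central limit theorem cannot resolve. Arbitrary weights can also have lattice structure at that scale. We therefore start with a local limit theorem. The idea is that weights which climb slowly from zero cannot stay near a lattice. The Fourier smoothing is Stone's [16].

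Until the end of the proof of Theorem 1, constants may depend on $w$, $\sigma$ and the sequences considered, but not on $k$.

**Lemma 3.** Let $y$ be a sequence of forms with $\|y\|=1$, and let $R\to\infty$. Suppose there are forms $\tilde y$ with
$$\|y-\tilde y\|+\|\nabla\tilde y\|=O(1/R),\qquad \|\nabla\tilde y\|=O\big(R^{-1/10}\max(1/R,\|\tilde y\|_*)\big).\tag{4}$$
Let $z$ be a vector of forms of bounded norm, with first component $z^{(1)}$, and suppose $(y,z)\to(Y,Z)$ in law. Then $Y$ is standard Gaussian. With $\mu=(2\pi)^{-1/2}\,\mathrm{Leb}\otimes\operatorname{Law}(Z\mid Y=0)$:

1. $\liminf R\Pr((Ry,z)\in E)\ge\mu(E)$ for every open set $E$.
2. $R\Pr((Ry,z)\in E)\to\mu(E)$ for every Borel set $E\subseteq\{(v,z):|v|\le|z^{(1)}|\}$ with $\mu(\partial E)=0$.

*Proof.* By (2) and (4), $\|y\|_*\to0$. Lemma 2(a) gives $Z=bY+Z'$, with $Y$ Gaussian and $Z'$ independent of $Y$. The conditional law in the statement is that of $Z'$.

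For a form $f$, define
$$\rho(f)^2=\sum_p\sum_{\alpha,\alpha'\in\Sigma}\operatorname{dist}\big(f_p(\alpha)-f_p(\alpha'),\,2\pi\mathbb Z\big)^2 .$$
Then $\rho$ is subadditive and $\rho(f)\le\sqrt2\sigma\|f\|$. Multiplying the characteristic functions of the coordinates gives $|\mathbb Ee^{\mathrm if}|\le e^{-c\rho(f)^2}$.

Fix a vector $\xi$ and a constant $C_0$, and let $|\theta|\le C_0R$. Let $B$ be the largest of the numbers $|\theta(\tilde y_p(\alpha)-\tilde y_p(\alpha'))|$. If $B\le\pi$, then $\rho(\theta\tilde y)=\sqrt2\sigma|\theta|\|\tilde y\|\ge|\theta|$.

Otherwise,
$$B\ge\max(\pi,|\theta|\|\tilde y\|_*)\ge c|\theta|\max(1/R,\|\tilde y\|_*).$$
Let $(h_n)$ list the numbers $\theta(\tilde y_p(\alpha)-\tilde y_p(\alpha'))$ along the residue class of $p$ and the letter pair attaining $B$. Put $g^2=\sum_n(h_{n+1}-h_n)^2$. Since $g=O(|\theta|\|\nabla\tilde y\|)$, (4) gives $g=O(1)$ and $B/g\ge cR^{1/10}$.

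The derivative of $x-\sin x$ lies between $0$ and $\operatorname{dist}(x,2\pi\mathbb Z)$. Telescoping this function along the finitely supported sequence $(h_n)$ gives
$$B-1\le\sum_n|h_{n+1}-h_n|\big(\operatorname{dist}(h_n,2\pi\mathbb Z)+|h_{n+1}-h_n|\big)\le g\,\rho(\theta\tilde y)+g^2 .$$
So in both cases $\rho(\theta\tilde y)\ge c|\theta|^{1/10}-C$. The form $\theta y+\xi\cdot z$ differs from $\theta\tilde y$ by a form of bounded norm, and hence
$$\big|\mathbb Ee^{\mathrm i(\theta y+\xi\cdot z)}\big|\le Ce^{-c|\theta|^{1/5}}\qquad(|\theta|\le C_0R).\tag{5}$$
The same bound holds with any two coordinates omitted, since each contributes $O(1)$ to $\rho^2$.

Choose a strictly positive, continuous, integrable function $\kappa$ whose Fourier transform has compact support. A sum of two Fejér kernels without common zeros will do. For fixed $\eta$, dominated convergence and (5) give
$$R\,\mathbb E\big[\kappa(Ry)e^{\mathrm i(\eta Ry+\xi\cdot z)}\big]=\frac1{2\pi}\int\hat\kappa\Big(\frac\theta R-\eta\Big)\mathbb Ee^{\mathrm i(\theta y+\xi\cdot z)}\,d\theta\ \longrightarrow\ \frac{\hat\kappa(-\eta)}{\sqrt{2\pi}}\,\mathbb Ee^{\mathrm i\xi\cdot Z'} .$$
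By Lévy's continuity theorem, $\kappa(v)\,R\operatorname{Law}(Ry,z)$ converges weakly to $\kappa(v)\,\mu$. This proves part 1, and it proves part 2 for $E\cap\{|v|\le T\}$ with any fixed $T$.

It remains to bound the tail. Write $\zeta=z^{(1)}$ and expand $\zeta^2$ into coordinates. Using $|\mathbb E\zeta_pe^{\mathrm i\theta y_p}|\le|\theta|\|\zeta_p\|\|y_p\|$, we get
$$|\mathbb E\zeta^2e^{\mathrm i\theta y}|\le C(1+\theta^2)e^{-c|\theta|^{1/5}}\qquad(|\theta|\le C_0R).$$
Fourier inversion with translates of $\kappa$ then gives $R\,\mathbb E[\zeta^2;\ n\le Ry\le n+1]\le C$, uniformly in $n$. Summing Markov's inequality over $n$ yields $R\Pr(T<|Ry|\le|\zeta|)=O(1/T)$. ∎

A unit form supported on $O(k)$ positions has $\|y\|_*\ge ck^{-1/2}$. For such forms, (4) holds with $\tilde y=y$ as soon as
$$\|\nabla y\|=O(1/R)\quad\text{and}\quad k=O(R^{3/2}).\tag{6}$$

**Theorem 1.** For all fixed $\sigma,w\ge2$, we have $\lim_{k\to\infty}k\,(d^*(k,w)-1/w)=c_w$. The infimum defining $c_w$ is attained.

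*Proof.* We first realize every model by filters, and then extract a model from any sequence of good filters.

**Upper bound.** Given a model, write $\operatorname{Cov}(G_0,G_t)=\sum_{m\in\mathbb Z_w}\alpha_m^2e^{2\pi\mathrm imt/w}$ with $\alpha_m=\alpha_{-m}\ge0$. Put
$$\gamma_m=\sum_j\beta_j\sin\frac{2\pi mj}w,\qquad \omega_m=\frac{2\pi m}w+\frac{\gamma_m}k .$$
Fix $\chi:\Sigma\to\mathbb R$ of mean zero and variance one, and define
$$a_j=\sqrt{2/k}\ \sin\frac{\pi j}k\ \Big(\sum_m\alpha_me^{\mathrm ij\omega_m}\Big)\chi .\tag{7}$$
These weights are real because $\gamma_{-m}=-\gamma_m$.

Let $f_m$ and $f'_m$ be the complex forms whose coefficients at $0\le p<k$ are
$$\sqrt{2/k}\,\sin(\pi p/k)\,e^{\mathrm ip\omega_m}\chi\qquad\text{and}\qquad-\sqrt{2/k}\,\cos(\pi p/k)\,e^{\mathrm ip\omega_m}\chi .$$
These $2w$ forms are asymptotically orthonormal. For fixed $t$, Taylor expansion gives, up to errors of norm $o(1)$,
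$$X_t=\sum_m\alpha_me^{-2\pi\mathrm imt/w}f_m,\qquad \frac kw\nabla X_t=\sum_m\alpha_me^{-2\pi\mathrm imt/w}(\pi f'_m-\mathrm i\gamma_mf_m).$$
Hence $(X_t,\frac kw\nabla X_t)_t\to(G_t,V_t)_t$ in law.

For each $l$, apply Lemma 3 with $Ry=\frac kw(X_l-X_0)$. Let $z$ consist of $\frac kw\nabla X_0$ and the differences $X_l-X_m$. Here $R$ is of order $k$, so (6) holds. By part 2, $k$ times the two probabilities in Lemma 1 tend to $\lambda_l[V_0^+]$ and $\lambda_l[V_0^-]$. Thus
$$k\,(d(a)-1/w)\to K(G,\beta).\tag{8}$$

**Lower bound.** Take optimal filters along a sequence of lengths realizing the limit inferior, which is finite by (8). We pass to subsequences freely. Put
$$D_l=\|X_l-X_0\|,\qquad D=\min_{1\le l<w}D_l,\qquad \tau=\nabla X_0,\qquad \nu=\|\tau\| .$$
These norms are positive, because the filters are nonzero and finitely supported.

Call $\phi_t=m_t\bmod w$ the *phase*. By Lemma 1,
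$$\Pr(\phi_t\ne\phi_0\text{ for some }|t|\le T)=O(T/k).\tag{9}$$
Since $\phi_1-1$ has the law of $\phi_0$, the phase is asymptotically uniform on $\mathbb Z_w$.

*Step 1: comparisons vary slowly.* We claim that
$$\|\nabla(X_l-X_0)\|=o(D_l)\qquad(1\le l<w).\tag{10}$$
For distinct $i,j\in\{0,\dots,w-1\}$, let $y^{ij}=(X_i-X_j)/D_{|i-j|}$. Choose $N$ by Lemma 2(b), and let
$$(y^{ij},\ \Pi_Ny^{ij},\ \phi_0)\to(P^{ij}+Q^{ij},\ P^{ij},\ \phi)$$
jointly in law. By (2) and Lemma 2, $P$ is Gaussian, and $Q$ is centered and independent of $P$. By (9), on $\{\phi=i\}$ we have both $P^{ij}+Q^{ij}\ge0$ and $P^{ij}\ge0$.

Suppose first that some $P^{ij}$ is identically zero. Write $y=y^{ij}$ and $A=\{\phi_0=i\}$. Stationarity and (9) give $\mathbb E[y;A]=\mathbb E[\Pi_Ny;A]+o(1)\to0$. As $y\ge0$ on $A$, we get $y\mathbf 1_A\to0$ in probability. The limit of $y$ thus has an atom and is not standard Gaussian. So some position $p$, depending on $k$, has $\|y_p\|\ge\eta$ for a constant $\eta>0$.

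Let $I_q(A)$ be the probability that resampling $s_q$ changes $\mathbf 1_A$. For a form $f$, the indicator of a halfspace $H=\{f>0\}$ or $\{f\ge0\}$ is monotone in $f_q(s_q)$. Therefore $I_q(H)\le\sqrt2\,\|\Pr(H\mid s_q)-\Pr(H)\|$, and Bessel's inequality gives $\sum_qI_q(H)^2\le1/2$. This is the usual bound for monotone functions [17].

Since $A$ is an intersection of $w-1$ halfspaces, $\sum_qI_q(A)^2=O(1)$. By (9), $I_{p+nw}(A)=I_p(A)+o(1)$ uniformly for $0\le n<N$. Hence $I_p(A)\to0$.

It follows that, with probability $1/w-o(1)$ over the other letters, all $\sigma$ choices of $s_p$ satisfy both $A$ and $|y|<\eta/4$. This is impossible, because two of the choices give values of $y$ at least $\eta$ apart.

Every $P^{ij}$ is therefore nondegenerate. The events $\{P^{ij}>0\text{ for all }j\}$ are disjoint for different $i$, so each agrees almost surely with $\{\phi=i\}$. Each is a cone of positive probability, on which $P^{ij}$ is arbitrarily small with positive probability. Independence and $P^{ij}+Q^{ij}\ge0$ now force $Q^{ij}\ge0$. Being centered, $Q^{ij}=0$. Thus $\|y^{ij}-\Pi_Ny^{ij}\|\to0$, which proves (10).

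*Step 2: $\nu=o(D)$.* Fix $1\le l<w$. By (10), the forms $(X_{t+l}-X_t)/D_l$ converge to a stationary Gaussian vector $(Y_t)_{t\in\mathbb Z_w}$. Put $T_t=\frac1w\sum_{j=0}^{w-1}Y_{t+jl}$. Then $T_{t+l}=T_t$, and stationarity gives $\mathbb E[Y\mid T]=T$. So $T$ lies in the linear space supporting $Y$.

If $T_0$ were nondegenerate, then with positive probability $Y_{t-l}Y_t>0$ for every $t$. But by (9), the position $t=m_0$ satisfies $X_t\ge X_{t\pm l}$ with probability tending to one. Hence $T_0=0$, that is,
$$\|X_{lw}-X_0\|=o(D_l).\tag{11}$$
Now write $\tau=(X_w-X_l)+(X_l-X_0)$. By (10) and $D_{w-l}\le\nu+D_l$, we have $\|\nabla\tau\|=o(\nu+D_l)$. So $X_{lw}-X_0=\sum_{n<l}U^n\tau$ is within $o(\nu+D_l)$ of $l\tau$. With (11), this gives $\nu=o(D_l)$.

*Step 3: some finest-scale comparison decides the selection.* We may assume that each ratio $D_l/D$ is bounded or tends to infinity. By Step 2,
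$$\Lambda=\{0\}\cup\{l: 1\le l<w,\ D_l=O(D)\}$$
is a nontrivial subgroup of $\mathbb Z_w$. Let $H_t$ be the Gaussian limit of $(X_t-X_0)/D$ for $t\in\Lambda$.

For $t\in\Lambda$ and $m\notin\Lambda$, we have $P^{tm}=P^{0m}$, and this variable is invariant under shifts by $\Lambda$. Each difference $H_t-H_{t'}$ averages to zero under those shifts. The two Gaussian families are therefore uncorrelated, and so independent. The event that $P^{0m}>0$ for all $m\notin\Lambda$ contains $\{\phi=0\}$, so it has positive probability.

The $H_t$ are distinct and equidistant from their mean, so they are the vertices of a polytope. Choose $l$ such that $H_0$ and $H_l$ span an edge. Then $D_l=O(D)$ and
$$\Pr\big(P^{lm}>0\text{ for all }m\ne0,l\ \big|\ P^{l0}=0\big)>0.\tag{12}$$

*Step 4: $\nu=O(D/k)$.* For this $l$, put $y=y^{l0}$ and $r=D_l/\nu\to\infty$. Let $N$ be either $\lceil r^{1/10}\rceil$ or $1$, and put
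$$M=\max_{1\le n\le N}\|U^ny-y\|\le 2N/r .$$
Along a subsequence, one of two cases holds.

- **$rM$ is bounded below.** Let $y'=U^ny$ attain the maximum, and set $R=1/M$.
- **$rM\to0$.** Let $y'=(X_l-X_w)/D_l$, and set $R=r$ and $n=0$.

In both cases $R\to\infty$, $R=O(r)$, $M=O(1/R)$, and $\zeta=R(y'-y)$ has norm one.

We also have $\langle\zeta,y\rangle\to0$. In the first case, this inner product equals $-1/(2R)$. In the second, $\zeta=-\tau/\nu$ satisfies $\|S^l\zeta-\zeta\|=r\|\nabla y\|\to0$, while $\sum_{j<w}S^{jl}y\to0$ by (11).

Consider the event that $yy'<0$, and that $X_l>X_m$ and $X_{l+nw}>X_{m+nw}$ for all $m\in\{1,\dots,w-1\}\setminus\{l\}$. On it, $\phi_0$ differs from $\phi_{nw}$ in the first case and from $\phi_1$ in the second. By (9), its probability is $O(N/k)$.

We next bound this probability from below. The forms $U^ny^{lm}$ have the same limits as $y^{lm}$, since $N\nu/D\to0$. By Lemma 2(a), the limit of $\zeta$ is $\Gamma+Z'$, where $\Gamma$ is linear in $P$ and uncorrelated with $P^{l0}$, and $Z'$ is independent of $P$. If $\Gamma$ is nondegenerate, this limit has no atom given $P^{l0}=0$. Otherwise it equals $Z'$, which has variance one. Either way, it is nonzero on a part of the event in (12) of positive conditional probability.

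Whenever (4) holds, part 1 of Lemma 3 therefore bounds the probability below by $c/R$. Comparing the two bounds gives $k=O(Nr)$.

We use this twice. For $N=\lceil r^{1/10}\rceil$, the form $\tilde y=\Pi_Ny$ satisfies $\|y-\tilde y\|\le M$ and $\|\nabla\tilde y\|\le M/N$, so (4) holds. We obtain $k=O(r^{11/10})$. For $N=1$, $R$ is of order $r$, so this estimate verifies (6). We obtain $k=O(r)$, as claimed.

*Step 5: extracting the model.* Normalize $\|X_0\|=1$, so that $D\le2$. Lemma 2(c) gives $\nu\ge c/k$. By Step 4, $D\ge c$ and $\nu=O(1/k)$. Thus $X_t\to G_t$, where $G$ is as in Definition 2, and the forms $v_t=\frac kw\nabla X_t$ have bounded norm.

Let $\bar V$ be the limit of $v_0$. Lemma 1 and part 1 of Lemma 3, applied as in the upper bound, give
$$\liminf k\,(d(a)-1/w)\ge\sum_l\lambda_l\big[x_l\bar V^++(1-x_l)\bar V^-\big].\tag{13}$$

Apply Lemma 2(b) to the $X_t$ and $v_t$, and let $\Pi_Nv_t\to W_t$. Note that $\|\Pi_NX_t-X_t\|\le N\nu\to0$. So $(G,W)$ is stationary and Gaussian on $\mathbb Z_w$, and $\bar V-W_0$ is centered and independent of it.

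We first identify $\mathbb E[W_0\mid G]$. Since $U$ is an isometry,
$$\langle\nabla X_0,X_t\rangle+\langle X_0,\nabla X_t\rangle=-\langle\nabla X_0,\nabla X_t\rangle=O(k^{-2}).$$
By stationarity, $W_0$ is therefore orthogonal to every $G_t+G_{-t}$. Even and odd combinations of the $G_t$ are orthogonal to each other. Hence $\mathbb E[W_0\mid G]=\sum_j\beta_jG_j$ for some odd $\beta$.

We next bound the conditional variance. Put $\hat G_m=\frac1w\sum_{t=0}^{w-1}e^{-2\pi\mathrm imt/w}G_t$, and define $\hat W_m$ and $\hat X_m$ likewise. The form $\Pi_N\hat X_m$ is supported on $k+o(k)$ consecutive positions. Applying Lemma 2(c) to it and passing to the limit gives
$$\|\hat W_m-\zeta\hat G_m\|\ge\pi\|\hat G_m\|\qquad\text{for all }\zeta\in\mathbb C .$$
Different frequencies are orthogonal, so $\operatorname{Var}(W_0\mid G)\ge\pi^2\sum_m\|\hat G_m\|^2=\pi^2$.

Jointly with $G$, then, $\bar V$ is distributed as $V_0$ plus an independent centered variable. By Jensen's inequality, the right side of (13) is at least $K(G,\beta)$. Together with (8), this proves that the limit equals $c_w$ and that this model attains it. ∎

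We now estimate $c_w$. The difficulty lies in the drift, which can make the phase move mostly in the cheap direction. We will show that weak drift leaves many expensive phase changes, while strong drift is expensive in itself.

**Theorem 2.** We have $c_2=1/2$, and $c_w>1-1/w$ for all $w\ge3$. For an absolute constant $c>0$ and all $w\ge2$,
$$c\,(\log w)^{1/4}\le c_w\le\sqrt{\pi\log w}.$$

*Proof.* **Models without drift.** If $\beta=0$, then $K=\sqrt{\pi/2}\,\sum_l\lambda_l[1]$. For independent $G_t$, identity (3) gives
$$K=\sqrt{\pi/2}\ \mathbb E\max_tG_t\le\sqrt{\pi\log w}.\tag{14}$$
For $w=2$, oddness forces $\beta=0$. Then $K=1/\Delta_1$, whose minimum is $1/2$.

**Strict inequality for $w\ge3$.** Take an optimal model and its filters (7). Choose $l$ with $\lambda_l[1]>0$. Let $E_t$ be the event that windows $t$, $t+l$ and $t+w$ each select their first position. On $E_t$, the sample at $t+l$ is redundant.

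The event $E_0$ occurs if $X_0>X_l>X_w>X_{w+l}$ and all other scores in $\{0,\dots,2w-1\}$ are smaller than these four. In the limit of Lemma 3, with $v=\frac kw(X_l-X_0)$, the three inequalities become
$$V_0<v<\min(0,V_0-V_l).$$
This interval is nonempty when $V_0,V_l<0$. Given $G$, that has positive probability unless $G'_l=-G'_0$.

In that exceptional case, $G_{m+l}=-G_m$ for all $m$, and $2l\equiv0$. Given $G_0=G_l=0$, the remaining coordinates then come in opposite pairs and cannot all be negative. This contradicts $\lambda_l[1]>0$. So Lemma 3 gives $\liminf k\Pr(E_0)>0$.

Let $n$ be the least integer with $n\ge k+2w$ and $n\equiv1\pmod w$. Following [9], consider a uniformly random $n$-periodic text. Per period, the expected number of samples is $n\,d(a)$, and the expected number of events $E_t$ is $n\Pr(E_0)$.

Among the corresponding intervals $[t,t+w]$, a fraction at least $1/(2w)$ can be chosen with disjoint interiors. Deleting their redundant samples leaves all gaps at most $w$, so at least $\lceil n/w\rceil$ samples remain. Therefore
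$$d(a)\ge\frac1w+\frac{1-1/w}n+\frac{\Pr(E_0)}{2w},$$
and (8) gives $c_w>1-1/w$.

**Growth.** From now on all constants are absolute. Since $c_w\ge1/2$, we may assume that $w$ is large. Take an optimal model, so that $K=c_w\le\sqrt{\pi\log w}$. Write $L=L_0$ and $V=V_0$, and put
$$u=\mathbb E\big[\,|V|\ \big|\ \mathcal C\,\big].$$
Since $\mathbb E[\,|V|\mid G]\ge\sqrt{2\pi}$, we have $u>1$. It suffices to prove
$$K\ge cu\qquad\text{and}\qquad K\ge c\sqrt{\log w}\,/u,\tag{15}$$
and to multiply these inequalities.

We use Prékopa's theorem that marginals of log-concave functions are log-concave [18]. We also use the reflection $(G_t,G'_0)\mapsto(G_{-t},-G'_0)$, which preserves the law and negates $L$ and $V$.

*First inequality.* Let $\delta_l=\min(x_l,1-x_l)$. For $t\ge0$, enlarge the cone to
$$\mathcal C_t=\{G_0>G_l-t\delta_l\text{ for all }l\ne0\}.$$
Let $f_t$ be the density of the measure $w\Pr(V\in\cdot\,,\ \mathcal C_t)$. It is even and log-concave, and it increases with $t$.

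The function $\Psi(t)=w\,\mathbb E[V^+;\mathcal C_t]$ is log-concave, with $\Psi(0)=u/2$ and $\Psi'(0+)=\sum_l\delta_l\lambda_l[V^+]\le K$. Hence
$$\Psi(t)\le\tfrac u2\,e^{2Kt/u}.$$

Comparing $f_0$ with the Laplace density having the same value at zero gives $uf_0(0)\le1/2$. With Markov's inequality, this shows that $f_0$ has mass at least $1/4$ on $u/2\le|v|\le4u$. So $f_t(u/2)\ge f_0(u/2)\ge1/(28u)$.

By log-concavity, $f_t(v)^2\ge f_t(0)/(28u)$ for $|v|\le u/4$. Inserting this into the bound on $\Psi$ gives $uf_t(0)\le Ce^{4Kt/u}$. Consequently
$$w\Pr(\mathcal C_t)=\int f_t\le2uf_t(0)+\frac{2\Psi(t)}u\le C_1e^{4Kt/u}.\tag{16}$$

For a bound in the other direction, let $0<t\le w$. On the circle $\mathbb R/\mathbb Z$, consider
$$F(x)=\max_i\big(G_i-t\operatorname{dist}(x,i/w)\big).$$
Its number $J$ of local maxima has expectation $w\Pr(\mathcal C_t)$. Its graph consists of $2J$ segments of slope $\pm t$. A segment of length $b$ contributes at least $t^2b^3/12$ to $\int(F-\mathbb EF(0))^2$, so this integral is at least $t^2/(48J^2)$.

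The Gaussian Poincaré inequality gives $\operatorname{Var}F(x)\le1$, and stationarity gives $|\mathbb EF(x)-\mathbb EF(0)|\le t/w\le1$. The integral thus has expectation at most $2$. By Jensen's inequality, $w\Pr(\mathcal C_t)=\mathbb EJ\ge t/10$. Taking $t=10eC_1$ in (16) gives $K\ge u/(4t)$.

*Second inequality.* Put $q(v)=\Pr(\mathcal C\mid L=v)$. We first show that $q\le w^{-1/3}$. This is clear if $L=0$. Otherwise $q$ is even and log-concave, so it suffices to bound $q(0)$.

Each summand of $K$ is at least $\lambda_l[1]/w$, so $\sum_l\lambda_l[1]\le wK$. By Cauchy–Schwarz and (3), the Gaussian perimeter of $\mathcal C$ satisfies
$$\operatorname{Per}(\mathcal C)=\frac1w\sum_l\Delta_l\lambda_l[1]\le\frac1w\Big(2wK\sqrt{2\log w}\Big)^{1/2}\le C\sqrt{\frac{\log w}w}.$$
Integrating by parts over $\mathcal C\cap\{L>0\}$ in the direction of $L$ gives
$$\frac{q(0)}{\sqrt{2\pi}}\le\operatorname{Per}(\mathcal C)+\frac{\mathbb E[L^+;\mathcal C]}{\|L\|}\le\operatorname{Per}(\mathcal C)+w^{-1/2}.$$
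So $q\le w^{-1/3}$ for large $w$.

By the Gaussian isoperimetric inequality [19], a set of measure $q\le1/2$ has perimeter at least $cq\sqrt{\log(1/q)}$. Apply this to the slice of $\mathcal C$ at $L=v$. In that slice, each $G_0-G_l$ has standard deviation at most $2$. For almost every $v$, the area of the $l$-th face is therefore at most twice the conditional density of $G_0-G_l$ at zero, times the conditional probability of the other inequalities. Integrating over $|v|\le1$ against the law of $L$ yields
$$\sum_l\lambda_l\big[\mathbf 1\{|L|\le1\}\big]\ge c\sqrt{\log w}\ \Pr(|L|\le1\mid\mathcal C).$$

Given $\mathcal C$, the variable $L$ is symmetric and unimodal, with $\mathbb E|L|\le u$. It lies in $[-2u,2u]$ with probability at least $1/2$, and hence in $[-1,1]$ with probability at least $1/(4u)$.

Finally, when $|L|\le1$, both $\mathbb E[V^+\mid G]$ and $\mathbb E[V^-\mid G]$ are at least $\mathbb E(\pi G'_0-1)^+>0$. This proves the second inequality in (15). ∎

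Combining Theorems 1 and 2 with (1) gives our main result.

**Theorem 3 (Main Theorem).** Fix an alphabet with at least two letters and a pooling width $w\ge2$. Consider one convolutional filter of length $k$ on one-hot encoded uniform random text, followed by max-pooling, both of stride one, with ties broken to the left. As $k\to\infty$, the minimum density over all real weights is
$$\frac1w+\frac{c_w+o(1)}k,$$
where $c_w$ does not depend on the alphabet. Furthermore:

1. The constant $c_w$ equals the optimal constant $1-1/w$ of unrestricted minimizers if $w=2$, and is strictly larger for every $w\ge3$.
2. The ratio of the two constants is $\Omega((\log w)^{1/4})$ and $O((\log w)^{1/2})$.

## 4 Explicit filters

Formula (7) turns any model into weights, and we record three cases. For DNA, one may take $\chi=1$ on G and C, and $\chi=-1$ on A and T.

### 4.1 A dilated filter for every window size

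Independent $G_t$ with no drift give, up to scaling,
$$a_j=\sin(\pi j/k)\,\chi\quad\text{if }w\mid j,\qquad a_j=0\quad\text{otherwise}.$$
By (8) and (14), this filter has density at most $1/w+(\sqrt{\pi\log w}+o(1))/k$.

By contrast, a Gaussian-initialized filter has normalized autocorrelations and largest normalized weight tending to zero in probability. Its scores are asymptotically independent Gaussians, so its density tends to $2/(w+1)$. For long filters and large windows, a good choice of weights thus nearly halves the density at initialization.

### 4.2 Optimal filters for windows of size two and three

For $w=2$, the optimal model has $G_1=-G_0$, which gives $a_j=(-1)^j\sin(\pi j/k)\,\chi$. For $w=3$, the drift matters.

**Proposition 1.** We have $c_3=\sqrt{2/3}$. This constant is attained by
$$a_j=\sin\frac{\pi j}k\ \cos\Big(\Big(\frac{2\pi}3+\frac{\pi}{\sqrt6\,k}\Big)j\Big)\,\chi .$$

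*Proof.* Every model has $\Delta_1=\Delta_2=\Delta\le\sqrt3$, with equality when $G_0+G_1+G_2=0$. Its drift is $L_0=\beta_1(G_1-G_2)$.

Given $G_0=G_1$, write $L_0=bZ$, where $Z$ is the standardized difference $G_1-G_2$. The event in $\lambda_1$ is $\{Z>0\}$, and the integrand is $|V_0|/2-V_0/6$. The term $l=2$ is equal to this one by reflection. Hence
$$K=\frac3{\pi\Delta}\Big(\frac{\sqrt{b^2+\pi^2}}2-\frac b6\Big)\ge\frac{\sqrt2}\Delta\ge\sqrt{\frac23}.$$
Equality holds at $b=\pi/\sqrt8$ and $\Delta=\sqrt3$. There, $G_1-G_2$ has conditional standard deviation $3/2$. So $\beta_1=2b/3$ and $\gamma_1=\sqrt3\beta_1=\pi/\sqrt6$, and (7) gives the stated filter. ∎

Without drift, the best constant for $w=3$ is $\sqrt3/2\approx0.866$. Making the period of the filter slightly shorter than the window lowers it to about $0.816$. The mod-minimizer achieves $2/3$.

## 5 Discussion

The correspondence of [10] places convolutional filters among the minimizers, and our results determine how good the best of them are when $k$ is large. They reach the limiting density $1/w$ at the optimal rate $1/k$, but with a worse constant. To match a mod-minimizer that uses k-mers of length $k$, a filter needs length asymptotic to $kc_w/(1-1/w)$. This is about 22% longer for $w=3$, and longer by an unbounded factor as $w$ grows.

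We have not determined the exact growth of $c_w$. The second inequality in (15) shows that $\sqrt{\log w}$ is the right order for models without drift, since these have $u=\sqrt{2\pi}$. We expect the same order in general, but our proof gives only the exponent $1/4$ when the drift is unrestricted.

Our analysis fixes $w$ before letting $k$ grow, and it concerns uniform random text. It does not cover short filters or weights fitted to a particular genome. It also treats only one filter. Since a sufficiently large nonlinear network can represent any k-mer order, a natural next question is how many filters are needed to bring the constant close to $1-1/w$.

## References

1. S. Schleimer, D. Wilkerson, A. Aiken. Winnowing: local algorithms for document fingerprinting. SIGMOD, 2003.
2. M. Roberts, W. Hayes, B. Hunt, S. Mount, J. Yorke. Reducing storage requirements for biological sequence comparison. *Bioinformatics* 20, 2004.
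3. H. Zheng, C. Kingsford, G. Marçais. Improved design and analysis of practical minimizers. *Bioinformatics* 36, 2020.
4. S. Golan, I. Tziony, M. Kraus, Y. Orenstein, A. Shur. GreedyMini: generating low-density DNA minimizers. *Bioinformatics* 41, 2025.
5. A. Shur, I. Tziony, Y. Orenstein. 10-minimizers: a promising class of constant-space minimizers. WABI, 2026.
6. R. Groot Koerkamp. The anti-lexicographic SUS-anchor: an empirically optimal selection scheme. WABI, 2026. arXiv:2606.01190.
7. G. Marçais, D. DeBlasio, C. Kingsford. Asymptotically optimal minimizers schemes. *Bioinformatics* 34, 2018.
8. R. Groot Koerkamp, G. E. Pibiri. The mod-minimizer: a simple and efficient sampling algorithm for long k-mers. WABI, 2024.
9. B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, T. Treangen. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics* 41, 2025.
10. Y. W. Yu. On minimizers and convolutional filters: theoretical connections and applications to genome analysis. arXiv:2111.08452.
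11. M. Hoang, H. Zheng, C. Kingsford. DeepMinimizer: a differentiable framework for optimizing sequence-specific minimizer schemes. RECOMB, 2022.
12. J. Mykkeltveit. A proof of Golomb's conjecture for the de Bruijn graph. *J. Combin. Theory Ser. B* 13, 1972.
13. D. Pellow et al. Efficient minimizer orders for large values of k using minimum decycling sets. *Genome Research* 33, 2023.
14. S. O. Rice. Mathematical analysis of random noise. *Bell System Tech. J.* 23–24, 1944–1945.
15. U. Haagerup, P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.* 115, 1992.
16. C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.
17. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
18. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
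19. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
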